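# Conditioned Reinforcement For Arbitrary Outcome Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an external agent who cannot alter any payoff can make independent Q-learners play whatever it likes. The learners are tabular, choose actions by softmax, and use the harmonic learning rate $1/N$. The external agent only chooses which of finitely many meaningless signals each learner sees as its state. In almost every finite game, if the discount factor $\delta$ is close to 1, it can make the learners follow any prescribed sequence of action profiles, almost surely, in all but a fraction $\exp(-c_0/(1-\delta))$ of the rounds. The initial Q values may be arbitrary and unknown, and an agent with $m$ actions needs only $3m+9$ signals. No equilibrium or individual rationality condition is required: the target may be strictly dominated and the worst outcome for everybody. We also prove that targets below an agent's security level cannot be generated in this way if its Q values converge, or if its learning rate decays more slowly than $1/N$.

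## 1 Introduction

How far can a group of self-interested learners be guided from outside? Cittern and Edalat [6] study an external agent who multiplies the payoffs of selected outcomes whenever they occur, until a target profile becomes a Nash equilibrium. Their wider aim is to influence agents whose rewards cannot be altered directly, and who can be reached only through perceptual signals. For this they postulate an appraisal mechanism that converts signals into reward, and leave its construction open.

We prove that patient learners of their type need no such mechanism. Q-learning adds the estimated value of the next state to each reward. A signal with a high estimated value therefore acts as a conditioned reinforcer, and the payoffs needed to give it that value can be supplied by the other learners.

Two obstacles have to be overcome. The first is that learners who ignore the signals give one another no reason to value them. We show that the external agent can amplify sampling noise, of order $N^{-1/2}$, until the learners obey it (Sections 4.2 and 4.3).

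The second is that a signal loses its value when it is followed by poor payoffs. This suggests that only individually rational outcomes can last, as in the folk theorem. Under the harmonic rate, however, a value can be regenerated in far fewer visits than it takes to decay. The external agent can therefore use one bank of signals while restoring another, and exchange the two for ever (Section 4.1).

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 proves the main result (Theorem 4.1) and its converse (Theorem 4.2). Examples follow in Section 5, and limitations in Section 6.

## 2 Related Work

Most work on steering changes rewards, as [6] does. Zhang et al. [14] steer no-regret learners to equilibria with sublinear total payments, and show that a bounded budget is not enough in general. Reward poisoning can force a policy on a Q-learner [16]. In [1] and [15] the controller is instead a player of the game. Our external agent neither pays nor plays.

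The closest model is that of Carissimo, Korecki and Dailisan [5], who introduced the problem of steering Q-learners by choosing the states they observe. They give a heuristic and simulations for congestion games. They prove that adding randomly initialised states makes more actions inducible, but they do not establish controllability. Lu et al. [10] control neural learners experimentally through payoff-irrelevant messages, and prove that tabular learners are immune when the message is a fixed function of the true state. Our result shows that this immunity fails for interacting learners and history-dependent messages.

Ashkenazi-Golan et al. [2] prove a folk theorem for Q-learning in general repeated games. It concerns individually rational payoffs, and holds with high probability for initial tables near an equilibrium table. With the help of an external signaller, our theorem removes both the restriction on the target and the restriction on the initial table, and holds with probability one. Banchio and Mantegazza [3] showed that asynchronous updates can sustain dominated actions without any intervention.

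Several ingredients are borrowed. The reading of bootstrapped values as conditioned reinforcers is standard [12], and punishment phases come from the folk theorem [8]. The slowness of Q-learning at the harmonic rate was identified in [13] and [7]. Escape from an unstable point through noise is the theme of [11], although we argue directly. Appendix B uses the Poisson equation method of [4].

## 3 Framework

There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$, with $2\le|A_i|\le m$, and a payoff function $u_i$ with values in $[0,1]$, extended multilinearly. The payoffs never change.

### 3.1 Learning Agents

The agents use the learning rule of [6], with exploration parameters $k_i>1$ and a common discount factor $\delta<1$. Put $\rho=1-\delta$, $k=\max_ik_i$ and $\beta=\ln k$.

The state of agent $i$ is a private signal from a finite set $S_i$. Each *entry* $c=(i,s,a)$ has a value $Q(c)=Q_i(s,a)$ and a count $N(c)$. The initial values are arbitrary in $[0,1/\rho]$, and the initial counts are arbitrary non-negative integers. Write $V_i(s)=\max_aQ_i(s,a)$.

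In round $t$ each agent $i$ sees $s_{i,t}$ and independently draws its action from the policy
$$\pi_i^s(a)\propto k_i^{Q_i(s,a)},\qquad s=s_{i,t}.$$
After seeing its next signal, it updates the entry it has just used:
$$N\leftarrow N+1,\qquad Q\leftarrow Q+\frac{g-Q}{N},\qquad g=u_i(a_t)+\delta V_i(s_{i,t+1}).$$
We call $g$ the *sample*. Values stay in $[0,1/\rho]$, and
$$N_t(c)Q_t(c)=N_0(c)Q_0(c)+\text{the sum of the samples of }c\text{ before round }t. \tag{1}$$

Every action has probability at least $k^{-1/\rho}/m$. Hence, almost surely, every action is played infinitely often at any signal that is shown infinitely often. Differentiating the softmax also gives, for the policies of any two rows,
$$\|\pi-\pi'\|_1\le\beta\max_a|Q(a)-Q'(a)|. \tag{2}$$

### 3.2 The External Agent

The external agent knows the game, the parameters and the initial counts, but not the initial values. It observes the actions. A *scheme* is a rule for choosing the next signals from the observed history, which includes the scheme's own finite-valued random draws. The aim is to make play follow a *script* $(a_t^*)$, which is any sequence of action profiles.

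The external agent keeps two tables $Q^-$ and $Q^+$. They start at $0$ and $1/\rho$, and each is updated by the rule above along the observed history. The update is monotone, so $Q^-\le Q\le Q^+$ at all times. A *configuration* $z=(s,N,Q^-,Q^+)$ lists the current signals, the counts and these two tables. A table $Q$ is *compatible* with $z$ if $Q^-\le Q\le Q^+$.

### 3.3 Responsive Games

Signals can acquire value only if the agents affect one another. For a mixed profile $x$ let
$$R(x)=\min_{i,\;a\in A_i}\ \max_{j\ne i}\ \max_{b,b'\in A_j}\big[u_i(a,b,x_{-ij})-u_i(a,b',x_{-ij})\big].$$
Let $\Lambda$ be the softmax response map, $\Lambda_i(x)(a)\propto k_i^{u_i(a,x_{-i})}$. Our convergence criterion is
$$\max\{R(x),R(\Lambda x),R(\Lambda^2x)\}>0\quad\text{for every fully mixed }x. \tag{C}$$

For two agents, (C) says only that no action has a constant payoff. For any number of agents and any $k_1,\dots,k_n$, it holds for Lebesgue-almost every game (Appendix A).

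Assume (C). By compactness there is $r>0$ such that $\max_{l=1,2,3}R(\Lambda^lx)\ge r$ for every mixed $x$. Let $M_i=\max u_i$, attained at the profile $a^i$. Let $v_i$ be the best-reply payoff of $i$ against uniformly random opponents. No action has a constant payoff, so
$$\gamma:=\tfrac1{10}\min_i(M_i-v_i)>0.$$

## 4 Convergence

In Section 4.1 we show that obedience, once established, can be sustained for any script. Sections 4.2 and 4.3 establish it from an arbitrary starting point. Section 4.4 gives the converse.

### 4.1 Sustaining Obedience

Each agent has a penalty signal $X$, a treat signal $Y$, and two banks of commands $C^0_b,C^1_b$ for $b\in A_i$. An agent shown a command $C_b$ *obeys* if it plays $b$. We track the following *levels*.

| Entry of agent $i$ | Level | Primed | Safe |
|---|---|---|---|
| penalty: $(X,a)$ | $\rho Q^+$ | $<v_i+2\gamma$ | $\le v_i+3\gamma$ |
| disobedient: $(C_b,a)$, $a\neq b$ | $\rho Q^+$ | $<v_i+2\gamma$ | $\le v_i+4\gamma$ |
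| treat: $(Y,a^i_i)$ | $\rho Q^-$ | $>M_i-2\gamma$ | $\ge M_i-3\gamma$ |
| obedient: $(C_b,b)$ | $\rho Q^-$ | $>M_i-2\gamma$ | $\ge M_i-5\gamma$ |

A configuration is *safe* if the last column holds. It is *primed* if the third column holds and all these entries have counts above an integer $N^*$, chosen below. In a safe configuration, the probability that some commanded agent disobeys is at most $\psi=m\sum_ik_i^{-\gamma/\rho}$.

Set
$$\kappa=\frac{\rho\gamma}2,\quad \lambda=\exp\Big(-\frac{\gamma}{8m\rho}\Big),\quad \theta=\frac{\kappa^2\lambda}{1000nm},\quad D=\Big\lceil\frac4{\gamma\theta}\Big\rceil,\quad t_l=N^*D^l.$$
Epoch $0$ is the interval $[0,t_1)$, and epoch $l\ge1$ is $[t_l,t_{l+1})$. In epoch $l$, bank $l \bmod 2$ is *active* and the other is in *reserve*.

The *routine* is a scheme with four kinds of mode.

- **Work:** each agent gets the active command for its action in the script.
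- **Punish$(i)$:** agent $i$ sees $X$, and the others get independent uniform active commands.
- **Treat$(i)$:** agent $i$ sees $Y$, and the others get the active commands for $a^i$.
- **Charge$(i,b)$:** agent $i$ gets the reserve command $C_b$, and the others are treated as in Treat$(i)$.

The routine starts in Work. If any commanded agent disobeys, the next mode is Punish$(j)$ for the least such $j$. Otherwise the mode changes only as follows.

- Work passes to each Treat$(i)$ with probability $\lambda/n$.
- Punish$(i)$ passes to Work with probability $\kappa$.
- Treat$(i)$ passes to Work with probability $\kappa$, and to each Charge$(i,b)$ with probability $\kappa/|A_i|$.
- Charge$(i,b)$ passes to Treat$(i)$.

**Lemma 4.1.** *There are $\rho_1,c_0>0$, depending only on the game and the $k_i$, such that the following holds for $\rho\le\rho_1$ and $N^*$ sufficiently large. From a primed configuration, under any compatible table, the routine stays safe for ever with probability at least $1/2$. Almost surely on this event, the rounds that depart from the script have upper density at most $\exp(-c_0/\rho)$.*

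*Proof.* As $\rho\to0$ we have $\rho m\ln(1+D/\theta)\to\gamma/4$. Take $\rho$ small and then $N^*$ large, so that
$$\rho\le\frac\gamma4,\qquad\psi\le\frac{\rho\gamma}4,\qquad \rho m\ln(1+D/\theta)+\frac1{\theta N^*}\le\frac\gamma2. \tag{3}$$
Completing the round already in progress changes each level by at most $1/N^*\le\gamma/2$. We start the clock after that round, and drop the subscript $i$ from $v_i$ and $M_i$.

*Means and noise.* Consider an update in a safe configuration. Split the scaled sample $\rho g$, in the relevant table, into a mean and a noise term. The mean is its conditional expectation given the past, the current signals and the agent's own action.

For a penalty entry we move one more term into the noise: $\rho$ times the difference between the payoff against the commanded profile and its average over uniform commands. The commands are independent of the past and of the agent's action, so these terms form a second martingale.

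The transition rules and (3) give the following bounds on the means:
$$\begin{aligned}
\text{penalty:}&\quad \le\rho(v+\psi)+\delta(v+3\gamma)+\kappa+\psi&&\le v+3\gamma-\rho\gamma,\\
\text{disobedient:}&\quad\le\rho+v+3\gamma+\psi&&\le v+4\gamma-\rho\gamma,\\
\text{treat:}&\quad\ge\rho(M-\psi)+\delta(M-3\gamma)-2\kappa-\psi&&\ge M-3\gamma+\rho\gamma,\\
\text{obedient, in reserve:}&\quad\ge\delta(M-3\gamma)-\psi&&\ge M-\tfrac72\gamma .
\end{aligned}$$

For large $N^*$, the following two events hold together with probability at least $1/2$.

(a) For every entry and every $j$, the total noise in its first $j$ updates of the listed kinds, up to the first unsafe time, has absolute value at most $\rho\gamma(N^*+j)$.

(b) For every $l$, if the configuration stays safe through the last round of epoch $l$, then each obedient reserve entry is updated at least $\theta t_{l+1}$ times in that epoch.

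For (a), apply Azuma's inequality and sum over $j$. For (b), follow the path Charge, Treat, Work, Treat, Charge, or a shorter one. It shows that, from any mode, a given obedient reserve entry is updated within five rounds, or safety is lost, with probability at least $\kappa^2\lambda/(32nm)$. Epoch $l$ contains at least $t_{l+1}/11$ disjoint blocks of five rounds. Apply Azuma's inequality again and sum over $l$.

*Safety.* We show by induction on time that (a) and (b) imply safety for ever. A penalty, disobedient or treat entry starts at least $\gamma/2$ inside its safe bound. By (1), after $j$ updates its count times its margin is at least
$$\tfrac\gamma2N^*+\rho\gamma j-\rho\gamma(N^*+j)\ge0.$$

For the obedient entries we carry an additional claim: at the start of epoch $l$, each active one has level at least $M-4\gamma$ and count at least $\theta t_l$. This holds for $l=0$.

During the epoch, let $\ell$ be the minimum of $M-4\gamma$ and the levels of the agent's active obedient entries. After obeying an active command, the agent sees an active command or $Y$, except possibly in the last round of the epoch. Its scaled sample is therefore at least $\delta\ell\ge\ell-\rho$, and an update with step $1/N$ lowers $\ell$ by at most $\rho/N$.

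The steps of one entry during the epoch sum to at most $\ln(1+D/\theta)$, and the last round costs at most $1/(\theta N^*)$. By (3), the active obedient levels stay at least $M-\frac92\gamma$ through the end of the epoch.

A reserve obedient entry thus starts its epoch at level at least $M-\frac92\gamma$. Its later level is a weighted average of this number and of means that are at least $M-\frac72\gamma$, up to an error of at most $2\rho\gamma\le\gamma/2$ by (a). It therefore stays safe.

By the end of epoch $l$, this entry has had $j\ge\theta t_{l+1}$ reserve updates in all, and at most $t_l$ active ones. Samples are non-negative, so (1) gives
$$N\cdot\big(\text{level}-(M-4\gamma)\big)\ \ge\ \gamma N^*+\tfrac\gamma2j-t_l-\rho\gamma(N^*+j)\ \ge\ \tfrac\gamma4\theta t_{l+1}-t_l\ \ge\ 0.$$
This proves the claim for $l+1$.

*Density.* On the event of permanent safety, apply the martingale strong law. Exits from Work have upper density at most $\lambda+\psi$. Each Punish or Treat round is followed by Work with probability at least $\kappa/2$, and each Charge round follows a Treat round. Departures from the script therefore have upper density at most $4(\lambda+\psi)/\kappa+\psi$. For small $\rho$ this is at most $\exp(-c_0/\rho)$. □

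### 4.2 Freezing Signals

A signal with a very large count can be used for a long time while hardly changing. To exploit this, we allow the count $\infty$, for which the step is $0$. With counts in the one-point compactification $\mathbb N\cup\{\infty\}$, the configurations form a compact space and the update is continuous. The primed configurations form an open set.

A signal is *frozen* if all its counts are infinite. It is *settled* if, in addition, $Q^-=Q^+$ on it.

Let $W_\eta$ be the set of configurations from which some scheme of bounded duration reaches a primed configuration with probability greater than $1-\eta$, under every compatible table. A configuration is *winning* if it lies in $W_\eta$ for all $\eta>0$.

We say that $z$ *leads to* a set $\mathcal B$ if, for each $\eta>0$, some scheme started at $z$ has the following property. Under every compatible table, with probability greater than $1-\eta$, the sequence of configurations has a limit point in $\mathcal B$.

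**Lemma 4.2.** *If $z$ leads to a set of winning configurations, then $z$ is winning.*

*Proof.* Fix a scheme, viewed as a function of the history alone, and a horizon $T$. There are finitely many histories of length $T$. Their probabilities, and the configurations along them, are continuous in the initial pair $(z,Q)$. The probability of entering an open set by time $T$ is therefore lower semicontinuous in $(z,Q)$.

The compatible pairs for which this probability is at most $1-\eta$ form a compact set, whose projection onto $z$ is closed. Hence $W_\eta$ is open.

By hypothesis, some scheme from $z$ therefore enters $W_\eta$ in finite time with probability greater than $1-\eta$, under each compatible table. The sets of tables for which this holds by time $T$ are relatively open and increase with $T$. By compactness, one $T$ serves for all tables.

On entering $W_\eta$, continue with the bounded scheme available there. The true table is still compatible, and only finitely many continuations are needed. Thus $z\in W_{2\eta}$. □

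We may therefore run a stage for ever, pass to a limit point, and begin another stage. The signals on display at a limit point are almost surely frozen, so completing that round changes nothing.

**Lemma 4.3.** *If agent $i$ is shown $s$ for ever, then $Q^+-Q^-\to0$ on $s$ almost surely. If, in addition, its opponents' action profile is drawn independently in each round from a fixed law $\omega$, then*
$$Q_i^\pm(s,a)\to u_i(a,\omega)+\frac\delta\rho\max_bu_i(b,\omega).$$

*Proof.* In either case let $E$ be the limit superior of the largest error on $s$. By (1), and the strong law in the second case, $E\le\delta E$. □

Fix $\varepsilon>0$ with $n\varepsilon\le1/4$ and $\beta n\varepsilon\le1/2$. Lemma 4.5 will require it to be smaller, in a way that depends only on the game and the $k_i$. An agent's *partner* is either nobody, written $0$, with weight $w_0=1-(n-1)\varepsilon$, or another agent $j$, with weight $w_j=\varepsilon$. For mixed profiles $x$ and $y$ put
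$$\omega_i(y)=w_0\,x_{-i}+\varepsilon\sum_{j\ne i}y_j\otimes x_{-ij}.$$

**Lemma 4.4.** *Every configuration with finite counts leads, through finitely many stages that use six new signals per agent, to configurations of the following kind. Each agent has settled signals $O$ and $L$, whose policy profiles $x$ and $y$ satisfy $R(x)\ge r$ and*
$$Q_i(L,a)=u_i(a,\omega_i(y))+\delta V_i(L). \tag{4}$$

*Proof.* Show $O_0$ to everybody for ever. Then, for $l=1,2,3$ and for each agent in turn, show that agent $O_l$ for ever while the others see $O_{l-1}$. By Lemma 4.3 these signals become settled, with policy profiles $x^l=\Lambda^lx^0$. Some $l\ge1$ has $R(x^l)\ge r$. Put $O=O_l$ and $x=x^l$.

By (2), the equations $y_i(a)\propto k_i^{u_i(a,\omega_i(y))}$ define a contraction, so they have a unique solution $y$.

Now alternate two kinds of round. In the first, everybody sees $O$. In the second, draw a set of agents, giving each singleton weight $w_0$ and each pair weight $\varepsilon$. Show a new signal $P$ to its members and $O$ to the rest.

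Given the past, and given that $i$ is drawn, its opponents play $\omega_i(\pi^P)$. Let $E$ be the limit superior of
$$\max_{i,a}\big|Q_i(P,a)-u_i(a,\omega_i(y))-\delta V_i(O)\big|.$$
Equations (1) and (2) and the martingale strong law give $E\le\beta n\varepsilon E$, so $E=0$. All three tables receive the same samples. Hence $P$ becomes settled with policy $y$.

Finally, show each agent $L$ for ever in turn. In each round draw its partner from $w$, and show $P$ to the partner and $O$ to the rest. Lemma 4.3 gives (4), and the policy at $L$ is $y_i$. □

### 4.3 Generating Obedience

Start from a configuration given by Lemma 4.4. Note that $y_i(a)\ge1/(km)$. Each agent gets a new signal $H$ and new *cues* $T_b$ for $b\in A_i$. For the entries of these signals write
$$q(i,s,a)=Q_i(s,a)-Q_i(L,a),$$
and define $q^\pm$ likewise. Norms of these vectors are maximum norms.

Let $b_i$ maximise $Q_i(L,\cdot)$. Choose an opponent $j(i)$ whose action can change the payoff of $b_i$ by at least $r$ when the rest play $x$. Let $e(i)$ be the action of $j(i)$ that maximises this payoff.

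We build a loop. The value of $H$ rewards obedience to cues, and cued help from $j(i)$ raises the value of $H$ for $i$.

An *ordinary episode* has type $(i,s,j)$, where $s$ is $H$ or a cue, and has weight $w_j$. It opens with $i$ seeing $s$, the partner $j$ seeing $L$, and the rest seeing $O$.

- If $s=H$, these signals are repeated for as long as $i$ plays $b_i$.
- If $s=T_b$ and $i$ plays $b$, the episode continues as one of type $(i,H,j')$, with $j'$ drawn afresh from $w$.
- After any other action of $i$, the episode ends with a *closing round*, in which everybody sees $L$.

The *joint episode* of $i$ is the same as $(i,H,j(i))$, except that the partner sees $T_{e(i)}$ in the first round. It has weight $\varepsilon p_i$, where $p_i\in[0,1]$ is a control. This weight is subtracted from each of the ordinary types $(i,H,j(i))$ and $(j(i),T_{e(i)},i)$. After each closing round, the next episode is drawn in proportion to the weights.

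Hold $q$ and $p$ fixed, and let $F(q,p)$ be the vector of stationary mean samples of the new entries, minus $Q_i(L,a)$. The subtraction of weights ensures that at $H$, and at each cue, the agent's partner still has law $w$. (In a joint episode each of the two agents counts as the other's partner.)

Put $\Delta_i=V_i(H)-V_i(L)$. By (4),
$$F(i,H,a)=\delta\Delta_i\mathbf 1[a=b_i]+p_if_i\;u_i\big(a,\ \pi_{j(i)}^{T_{e(i)}}-y_{j(i)},\ x_{-i\,j(i)}\big), \tag{5}$$
$$F(j,T_b,a)=\delta\Delta_j\Big(1-\varepsilon\sum_{i\in I}p_i\Big)\mathbf 1[a=b]+\varepsilon\sum_{i\in I}p_i\,u_j\big(a,\ \pi_i^H-y_i,\ x_{-ij}\big). \tag{6}$$
Here $I=\{i:j(i)=j,\ e(i)=b\}$, and $p_if_i$ is the fraction of $i$'s visits to $H$ that open a joint episode. Explicitly,
$$f_i=\varepsilon\big(1-\pi_i^H(b_i)\big)/Z_i,$$
where $Z_i\in[1,1+m]$ is the total weight of the ways in which $i$ enters $H$.

For $h>0$ let $B(h)$ be the box
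$$h\le q(i,H,b_i)\le2h,\qquad \tfrac h4\le q(i,T_b,b)\le3h,\qquad |q(c)|\le\xi h\ \text{ for all other }c.$$
The *depth* of a point is its distance from the complement of $B(h)$. Fix $G$ with $m\sum_ik_i^{1-G/8}\le\gamma$.

**Lemma 4.5.** *One can choose $\xi\in(0,1/16]$ and $\varepsilon,\rho_2>0$, depending only on the game and the $k_i$, so that the following holds. If $\rho\le\rho_2$, $0<h\le G$, $q\in B(h)$ and $p_i=2-q(i,H,b_i)/h$, then $F(q,p)$ has depth at least $\rho h$.*

*Proof.* On $B(h)$ we have $\Delta_i=q(i,H,b_i)$. By (2), each policy in (5) and (6) is within $3\beta h$ of the corresponding component of $y$.

Let $j=j(i)$ and $e=e(i)$. Suppose first that $q(j,T_e,a)=0$ for $a\ne e$. Then $\pi_j^{T_e}$ is a mixture of $y_j$ and the pure action $e$, in which $e$ has weight at least $h\ln k_j/(4mk^{1+3G})$. Replacing $y_j$ by $e$ raises the payoff of $b_i$ by at least $r/(km)$. The payoff factor in (5), for $a=b_i$, is therefore at least $2c_1h$, where $c_1>0$ depends only on the game and the $k_i$.

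Restoring the other coordinates changes this factor by at most $\beta\xi h$. Choose $\xi\le\min(1/16,c_1/\beta)$, and then $\varepsilon$ with $3\beta n\varepsilon\le\xi/2$.

Since $1-\pi_i^H(b_i)\ge k^{-1-3G}/m$, we obtain
$$F(i,H,b_i)/h=\delta d+\chi(2-d),\qquad d=q(i,H,b_i)/h\in[1,2],$$
where $\chi_0\le\chi\le1/32$ for a constant $\chi_0>0$ independent of $\delta$, $h$, $x$ and $y$. Let $\rho_2=\min(\chi_0,\xi)/2$. The displayed quantity lies between $\delta+\chi\ge1+\rho$ and $2\delta=2-2\rho$.

All payoff terms in (5) and (6) have absolute value at most $\xi h/2$. Hence $F(j,T_b,b)\in[h/2,5h/2]$, and the remaining coordinates lie in $[-\xi h/2,\xi h/2]$. □

**Lemma 4.6.** *Let $\rho\le\rho_2$. Each configuration given by Lemma 4.4 leads to configurations in which the cues are frozen and have the following property. Under every compatible table, whichever agents are shown cues, they all play the cued actions with probability at least $1-\gamma$.*

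*Proof.* Fix $\eta>0$. Constants in this proof may depend on $\eta$, $\delta$, $x$ and $y$. The external agent will use the observable control
$$p_i=2-q^+(i,H,b_i)/h,\quad\text{truncated to }[0,1]. \tag{7}$$
By (5) and (6), $F$ is Lipschitz in $q$ on bounded sets, and Lipschitz in $p$ with constant $O(\|q\|)$. So Lemma 4.5 gives $\zeta\in(0,\rho/20]$, independent of $h\le G$, such that
$$\bar q\in B(h),\quad \|q-\bar q\|\le\zeta h,\quad\|q^+-\bar q\|\le\zeta h\quad\Longrightarrow\quad F(q,p)\text{ has depth at least }\rho h/2. \tag{8}$$

*Step 1: waiting for a favourable fluctuation.* Alternate closing rounds with opening rounds of ordinary episodes, taking $p=0$. Every new signal is then followed by $L$. By (4), the samples of each entry, minus $Q_i(L,a)$, are centred with a fixed variance. This variance is positive, since $\omega_i(y)$ has full support and no action has a constant payoff. Hence $q_t\to0$, and each $N_t(c)/t$ tends to a positive constant.

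We use the martingale central limit theorem [9]. If a vector martingale has bounded increments, and its predictable covariation divided by $t$ tends to a constant matrix, then the martingale divided by $\sqrt t$ tends in law to the centred Gaussian with that covariance.

Only one new entry is updated at a time, so the limit matrix here is diagonal and positive. Thus $\sqrt t\,q_t^+$ has a non-degenerate Gaussian limit, and the limit is the same after conditioning on any finite history.

Let $\nu>0$ be smaller than all the limiting frequencies above, and smaller than the stationary update frequencies $\nu_c(q,p)$ of the episode process for all tables and controls. Fix $K\ge1$. The Gaussian limit gives positive probability to the interior of $B(K)$. By Lévy's zero-one law, there are therefore almost surely arbitrarily late closing rounds $J$ at which
$$q^+\in B(K/\sqrt J)\quad\text{and}\quad N(c)\ge\nu J\ \text{ for all new entries }c.$$
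Stop at the first such $J$ beyond a large threshold.

All three tables have received the same samples, so $\|q^+-q^-\|=O(1/J)$. We take the threshold large enough that this is at most $J^{-1/2}$ and that $K/\sqrt J\le G$. The gap never increases afterwards, because new signals are followed only by $H$ or by the settled signal $L$.

*Step 2: amplification.* Reset the clock, put $h=K/\sqrt J$, and run the episodes with control (7). Whenever $h<G$ and $q^+$ has depth at least $0.4\rho h$, replace $h$ by $\min\{G,(1+\rho/10)h\}$. There are $O(\log J)$ such switches.

Let $I_t(c)$ indicate that $c$ is updated in round $t$, and define
$$\bar q_t(c)=\frac1{N_t(c)}\Big[N_0(c)q_0^+(c)+\sum_{\tau<t}I_\tau(c)F(q_\tau,p_\tau)(c)\Big].$$
From any other round, a closing round follows with probability at least $k^{-1/\rho}/m$. Lemma B.1 therefore applies to the two sums
$$\sum_{\tau<t}\big[I_\tau(c)-\nu_c(q_\tau,p_\tau)\big],\qquad\sum_{\tau<t}I_\tau(c)\big[g_\tau-Q_i(L,a)-F(q_\tau,p_\tau)(c)\big], \tag{9}$$
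where $c=(i,s,a)$ and $g_\tau$ is the sample of agent $i$. It writes each sum as a martingale with bounded increments plus a remainder.

Divide the $\tau$th martingale increment by $J+\tau$. The resulting martingale has variance $O(1/J)$. Kolmogorov's maximal inequality and summation by parts show that, with probability greater than $1-\eta$, all the original martingales are $O((J+t)/\sqrt J)$ for all $t$. We work on this event.

As long as all counts are at least $\nu(J+t)/2$, the tables move by $O(1/J)$ per round. Since $h\ge J^{-1/2}$, the control moves by $O(J^{-1/2})$ per round, except at switches. The remainders are then $O(\log J+t/\sqrt J)$, so both sums in (9) are $O((J+t)/\sqrt J)$.

For large $J$, the first sum shows by induction that the bound on the counts never fails. The second sum and (1) then show that $q_t$, $q_t^+$ and $q_t^-$ always lie within $C/\sqrt J$ of $\bar q_t$. The constant $C$ depends on neither $K$, $J$ nor the true table. Take $K\ge C/\zeta$, so that these distances are at most $\zeta h$.

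We claim that $\bar q_t\in B(h)$ at all times. Between switches, each coordinate of $\bar q$ is a running average of points that have depth at least $\rho h/2$ by (8). At a switch, $\bar q$ has depth at least $0.35\rho h$, while the faces of the box move by at most $0.3\rho h$. This proves the claim.

If $h<G$ stayed fixed for ever, the limit inferior of the depth of $\bar q_t$ would be at least $\rho h/2$. That of $q_t^+$ would be at least $0.45\rho h$, which forces a switch. Hence $h$ reaches $G$.

At every limit point the cues are frozen, and $q^\pm$ lie within $\zeta G$ of $B(G)$. So every compatible table has $Q_i(T_b,b)-Q_i(T_b,a)\ge G/8-1$ for $a\ne b$. The choice of $G$ completes the proof. □

**Theorem 4.1.** *Let the game satisfy (C). There are $\delta_0<1$ and $c_0>0$, depending only on the game and $k_1,\dots,k_n$, with the following property. Let $\delta\in[\delta_0,1)$ and $|S_i|\ge3|A_i|+9$. For any initial counts and any script $(a_t^*)$, there is a scheme under which, for every initial table of values, almost surely*
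$$\limsup_{T\to\infty}\frac1T\,\#\{t<T:a_t\ne a_t^*\}\ \le\ \exp\Big(-\frac{c_0}{1-\delta}\Big).$$

*Proof.* Take $\rho\le\min(\rho_1,\rho_2)$. The signals are $O_0,\dots,O_3,P,L,H,X,Y$, the cues, and the two banks of commands.

Start from a configuration given by Lemma 4.6, and treat each agent $i$ in turn. Show it $X$ for ever while the others get independent uniform cues. Then show it $Y$ for ever while the others get the cues for $a^i$. By Lemma 4.3 both signals become settled, with
$$\rho V_i(X)\le v_i+\gamma,\qquad\rho Q_i(Y,a_i^i)\ge M_i-\gamma.$$

Next treat each command $C_b$ of agent $i$ in turn, while the others see $O$. Show it in every second round, followed by $Y$ if the agent plays $b$ and by $X$ otherwise. By (1), at every limit point its obedient level is at least $\delta(M_i-\gamma)$, and its disobedient levels are at most $\rho+v_i+\gamma$.

Since $\rho<\gamma$, the final configuration is primed, and hence winning. Applying Lemma 4.2 backwards through all the stages shows that every configuration with finite counts is winning.

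The scheme now makes repeated attempts. An attempt begins with a bounded scheme that reaches a primed configuration with probability greater than $1/2$. If it succeeds, the routine is run for as long as the configuration stays safe. The external agent can observe both conditions. After a failure, a new attempt starts from the current configuration.

By Lemma 4.1, each attempt lasts for ever with conditional probability at least $1/4$. Almost surely one of them does, and the same lemma bounds the density of errors. □

The error bound is optimal up to the value of $c_0$, because in every round an agent departs from the script with probability at least $k^{-1/\rho}/m$.

Some condition on the game is also necessary. If $u_i$ depends only on $a_i$, the argument of Lemma 4.3 shows that agent $i$ converges to the same softmax policy at every signal shown infinitely often, whatever the scheme.

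### 4.4 Other Learning Rates

Let $\underline u_i=\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i})$ be the security level of agent $i$. Suppose now that the agent uses steps $\alpha(N)\in(0,1]$ that decrease to $0$. Write $\operatorname{Ent}$ for entropy.

**Theorem 4.2.** *Consider any game and any scheme with finitely many signals. Suppose either that $N\alpha(N)\to\infty$, or that $\alpha(N)=1/N$ and the values of agent $i$ converge almost surely. Then almost surely every limit point $\mu$ of the empirical distribution of play satisfies*
$$u_i(\mu)\ge\underline u_i-\operatorname{Ent}(\mu_i)/\ln k_i,$$
*where $\mu_i$ is the marginal on $A_i$. In particular, if $u_i(a^*)<\underline u_i$, then the rounds with $a_t\ne a^*$ have lower density at least some $\varepsilon_0>0$ that is independent of $\delta$ and of the scheme.*

*Proof.* Drop the subscript $i$. Let $V_*$ be the limit inferior of the smallest value $V_t(s)$ among signals shown infinitely often. A security action is played infinitely often at each such signal, and $\sum_N\alpha(N)=\infty$. Hence $V_*\ge\underline u+\delta V_*$, that is, $\rho V_*\ge\underline u$.

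We next show that
$$\sum_{t<T}\big[g_t-Q_t(s_t,a_t)\big]=o(T). \tag{10}$$
An entry with successive values $Q^{(j)}$ contributes $\sum_j(Q^{(j)}-Q^{(j-1)})/\alpha(j)$. In the first case, summation by parts bounds this by $1/(\rho\alpha(N))=o(N)$, where $N$ is the entry's final count. In the second case, (10) follows from (1).

The steps tend to zero, so $V_t(s_{t+1})-V_{t+1}(s_{t+1})\to0$. Writing $u_t$ for the payoff in round $t$, we can therefore rearrange (10) as
$$\sum_{t<T}u_t=\rho\sum_{t<T}V_t(s_t)-\sum_{t<T}\big[V_t(s_t)-Q_t(s_t,a_t)\big]+o(T).$$
If $\pi_t$ is the policy in round $t$, each bracket is at most $-\ln\pi_t(a_t)/\ln k_i$. Its conditional mean is thus at most $\operatorname{Ent}(\pi_t)/\ln k_i$. The martingale strong law and the concavity of entropy give the stated inequality.

If $u_i(a^*)<\underline u_i$, that inequality fails on a neighbourhood of the point mass at $a^*$ which depends only on the game and $k_i$. □

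## 5 Examples

Consider the Prisoner's Dilemma below, which satisfies (C).

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | 2/3, 2/3 | 0, 1 |
| **Defect** | 1, 0 | 1/3, 1/3 |

In [6], mutual cooperation is generated by raising payoffs until it is an equilibrium. Theorem 4.1 generates it with the matrix untouched. The theorem equally generates (Cooperate, Defect), where the first agent receives its worst payoff although it could guarantee $1/3$. No equilibrium of the repeated game comes close to this outcome.

Conflict of interest is not needed. Let both agents choose from $\{0,1\}$ and both receive $(a_1+a_2)/2$. Action $1$ is strictly dominant, and $(0,0)$ is the unique worst outcome for both. Fifteen signals per agent suffice to make patient learners play $(0,0)$ in almost all rounds. By Theorem 4.2, no finite number of signals suffices once either agent changes its learning rate to $N^{-0.99}$.

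Finally, every distribution over profiles is the limiting frequency of some script. In any game satisfying (C), every such distribution can therefore be generated, up to the error in Theorem 4.1.

## 6 Conclusion

For patient softmax Q-learners with the harmonic learning rate, control of a payoff-irrelevant state gives almost complete control of long-run behaviour in almost every game. This provides the influence through signals alone that was sought in [6]. It also exposes a vulnerability, since the same signals can hold agents below their security levels. Slower learning-rate decay limits this vulnerability.

The external agent must remain present, must know the game and the learning parameters, and must signal privately to every agent. We do not cover the reactive agents of [6], or games in which some action has a constant payoff, such as their attachment game. The routine of Section 4.1 is explicit, but the time needed to reach it comes from a compactness argument, and we give no bound on it. Such bounds, and the cases of public signals and of signals to only some agents, remain open.

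## Appendices

### A Almost Every Game Is Responsive

**Lemma A.1.** *For fixed action sets and fixed $k_1,\dots,k_n$, almost every game satisfies (C).*

*Proof.* Call a fully mixed $x_{-i}$ *critical* for $f=u_i(a,\cdot)$ if $f(b,x_{-ij})$ is independent of $b\in A_j$ for every $j\ne i$. Let $\mathcal F_i$ be the set of points that are critical for some $a$. For fully mixed $x$, we have $R(x)=0$ exactly when $x_{-i}\in\mathcal F_i$ for some $i$.

For fixed $x_{-i}$, criticality imposes $\sum_{j\ne i}(|A_j|-1)$ linear conditions on $f$. They are independent, as additive functions $f$ show. Their number equals the dimension of the space of $x_{-i}$.

The critical pairs $(f,x_{-i})$ thus form a semialgebraic set with the same dimension as the space of $f$, so almost every $f$ has finitely many critical points. If one component of $x_{-i}$ is prescribed, the dimension drops, and almost every $f$ has none.

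Hence, for almost every game, the sets $\mathcal F_i$ and
$$\mathcal E_i=\{(\Lambda_i(x_{-i}),x'_{-i}):x_{-i},x'_{-i}\in\mathcal F_i\}$$
are finite. They depend only on $u_i$. By Fubini's theorem, almost every game also satisfies the following for all $j\ne i$.

1. No point of $\mathcal F_j$ has its $i$th component in $\Lambda_i(\mathcal F_i)$.
2. For no $x\in\mathcal E_i$ is $\Lambda_j(x)$ the $j$th component of a point of $\mathcal F_i$.

The second holds because prescribing $\Lambda_j(x)$ is a non-trivial affine condition on $u_j$.

Suppose that $R(x)=R(\Lambda x)=R(\Lambda^2x)=0$, with $x_{-i}\in\mathcal F_i$. Statement 1 forces $(\Lambda x)_{-i}\in\mathcal F_i$, so $\Lambda x\in\mathcal E_i$. Applied again, it forces $(\Lambda^2x)_{-i}\in\mathcal F_i$. This contradicts statement 2. □

### B An Averaging Lemma

**Lemma B.1.** *Let $\sigma_t$ take values in a finite set, and let $\vartheta_t$ be an adapted parameter in a compact convex set. Suppose that, given the past, the actions $a_t$ and the next state $\sigma_{t+1}$ have a law determined by $(\sigma_t,\vartheta_t)$ and Lipschitz in $\vartheta_t$. Suppose that a fixed state $\sigma^0$ follows every other state with probability bounded below. Let $f(\vartheta,\sigma,a,\sigma')$ be Lipschitz in $\vartheta$, with stationary mean zero for each fixed $\vartheta$. Then*
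$$\sum_{\tau<t}f(\vartheta_\tau,\sigma_\tau,a_\tau,\sigma_{\tau+1})$$
*is a martingale with bounded increments plus a remainder $O\big(1+\sum_{\tau<t}\|\vartheta_{\tau+1}-\vartheta_\tau\|\big)$.*

*Proof.* For fixed $\vartheta$, let $P_\vartheta$ be the transition matrix and $\bar f_\vartheta(\sigma)$ the conditional mean of $f$. Let $U_\vartheta(\sigma)$ be the expected sum of $\bar f_\vartheta$ before the chain reaches $\sigma^0$, with $U_\vartheta(\sigma^0)=0$.

Then $U_\vartheta-P_\vartheta U_\vartheta=\bar f_\vartheta$ away from $\sigma^0$. The equation also holds at $\sigma^0$, since both sides have stationary mean zero and $\sigma^0$ has positive stationary mass. The restriction of $I-P_\vartheta$ to the other states has a uniformly bounded inverse, so $U_\vartheta$ is bounded and Lipschitz in $\vartheta$.

Adding $U_{\vartheta_\tau}(\sigma_{\tau+1})-U_{\vartheta_\tau}(\sigma_\tau)$ to the $\tau$th summand makes it a martingale difference. The added terms telescope, up to the stated remainder. □

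In Lemma 4.6, the parameter is $(q,p)$, and the state records the current signals and the agents' roles in the episode. The state $\sigma^0$ is the closing round.
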